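\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\wt}{wt}

\title{Agnostic Learning from Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

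\begin{document}
\maketitle

\begin{abstract}
A learner who watches a labeled random walk on the hypercube can solve problems that appear intractable from independent examples, such as learning DNFs and agnostically learning juntas. These algorithms rest on Parseval's identity for a product measure. Kanade and Mossel asked whether this theory extends to correlated features, with the Glauber dynamics in the role of the random walk.

We show that a spectral gap suffices. If the Glauber dynamics of an unknown distribution on $\{\pm1\}^n$ has gap $\alpha/n$, then $k$-juntas and depth-$k$ decision trees can be agnostically learned from one trajectory in time $\poly(n,1/\eps)\cdot(k/\alpha)^{O(k)}$. No graphical structure is assumed. For constant $\alpha$ and a mild non-degeneracy condition, polynomial-size decision trees are therefore agnostically learnable, and polynomial-size DNFs are PAC learnable, in time $n^{O(\log\log n)}$. If sparse parities with noise are hard, then the agnostic bounds are optimal up to the constant in the exponent, even for learners with membership queries.
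\end{abstract}

\section{Introduction}

Many of the fastest algorithms in computational learning theory are built on one subroutine, due to Goldreich and Levin \cite{GL89} and brought to learning by Kushilevitz and Mansour \cite{KM93}:
\begin{center}
\parbox{0.8\textwidth}{\centering\emph{Given a bounded function of $n$ bits, find the monomials of degree $k$ that correlate with it, without trying all $n^k$ of them.}}
\end{center}
With membership queries and uniform inputs, this subroutine learns decision trees \cite{KM93} and DNFs \cite{Jac97} in polynomial time. It even learns decision trees \emph{agnostically} \cite{GKK08}, meaning that the labels are arbitrary and the learner must come within $\eps$ of the best tree.

The queries are not essential. Bshouty, Mossel, O'Donnell and Servedio \cite{BMOS05} showed that for $k=O(\log n)$ the search can be carried out by a passive observer of a labeled random walk on the cube, and used this to learn DNFs. Arpe and Mossel \cite{AM08} agnostically learned juntas in the same model, and Jackson and Wimmer \cite{JW14} treated walks on product distributions. Some dependence between examples does seem to be needed. With independent examples, agnostically learning $k$-juntas contains the sparse parity problem, which is believed to take time $n^{\Omega(k)}$.

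All of these algorithms explore a tree of candidate monomials and use Parseval's identity to show that few branches survive. When the features are correlated, monomials are no longer orthogonal, and orthogonalizing them can turn a single conjunction into a dense combination of basis functions.

Kanade and Mossel \cite{KM15} asked whether Fourier-based learning extends to correlated features. They proposed a natural analogue of the random walk model, in which the learner watches the \emph{Glauber dynamics} of a distribution $\mu$. This chain repeatedly picks a random site and resamples it given the others. They showed that noiseless juntas are learnable in this model, since a site must be relevant if changing it changes the label. That argument does not survive adversarial labels, and it says nothing about trees or DNFs, which may depend on every variable. Even with membership queries, the closest result that we know for these classes is by Heidari and Khardon \cite{HK25}, and it concerns a family of tree-structured Bayesian networks. For a general fast-mixing distribution, we know of no earlier agnostic learner for $k$-juntas that improves on the $n^{O(k)}$ time of exhaustive search.

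We give such a learner under a single assumption.
\begin{center}
\parbox{0.85\textwidth}{\centering\textbf{Spectral gap condition.} \emph{A distribution $\mu$ on $[q]^n$ has gap $\alpha\in(0,1]$ if every function $f$ satisfies $\alpha\Var_\mu(f)\le\sum_{i=1}^n\E_\mu[\Var_\mu(f\mid X_{-i})]$.}}
\end{center}
Equivalently, the Glauber dynamics has relaxation time at most $n/\alpha$. The condition holds with $\alpha$ independent of $n$ under Dobrushin's condition \cite{Wu06} and for dense Ising models whose interactions have small spectral width \cite{EKZ22}. On bounded-degree graphs it holds for the hard-core model below the uniqueness threshold \cite{CLV21} and for proper colorings with enough colors \cite{Jer95}. We impose it only on $\mu$, and not on its conditionings or tilts. Hard constraints and interactions of any order are allowed. The learner sees the updated site, the state and the label at each step, and knows nothing about $\mu$ beyond $\alpha$.

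To pass from depth to size, we also need long conjunctions to be unlikely. Call $\mu$ \emph{$b$-spread} if every assignment to $d$ sites has probability at most $(1-b)^d$, for all $d$. This holds whenever no value has conditional probability above $1-b$ given the other sites.

\begin{theorem}[Learning from one trajectory]\label{thm:main}
Suppose that $\mu$ has gap $\alpha$, and let $k\ge2$. Each of the following can be done to accuracy $\eps$, with probability $0.99$, from one labeled Glauber trajectory.
\begin{enumerate}
\item Agnostically learn $k$-juntas in time $\poly(n,1/\eps)\cdot(qk/\alpha)^{O(k)}$.
\item Agnostically learn depth-$k$ decision trees with $s$ leaves, and PAC learn width-$k$ DNFs with $s$ terms, in time $\poly(n,q,s/\eps)\cdot(k/\alpha)^{O(k)}$.
\item If $\mu$ is $b$-spread, do the same for trees of any depth and DNFs of any width, in the time of item~2 with $k=\lceil b^{-1}\ln(8s/\eps)\rceil$.
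\end{enumerate}
\end{theorem}

Table~\ref{tab:main} compares these bounds with the general-purpose ones. For juntas we can also make the learner proper, as in \cite{AM08}, at the cost of a larger function of $k$ (Theorem~\ref{thm:proper}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Function class & Previously & This work & Conditional lower bound\\
\midrule
$k$-juntas, agnostic & $n^{O(k)}$ & $\poly(n)\cdot k^{O(k)}$ & $k^{\Omega(k)}$\\
Poly-size decision trees, agnostic & $n^{O(\log n)}$ \cite{KKMS08} & $n^{O(\log\log n)}$ & $n^{\Omega(\log\log n)}$\\
Poly-size DNFs, PAC & $n^{O(\log n)}$ \cite{Ver90} & $n^{O(\log\log n)}$ & none\\
\bottomrule
\end{tabular}
\caption{Running times over all $b$-spread distributions with gap $\alpha$, for constant $\alpha,b,q$, with $k\le\log_2 n$ and $\eps=1/\poly(n)$. The second column applies exhaustive search and the cited methods to all short conjunctions.}
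\label{tab:main}
\end{table}

Under the uniform distribution the factor $k^{O(k)}$ can be replaced by $2^{O(k)}$, so one might suspect that it is an artifact of our proof. One might also hope that polynomial mixing time is enough, as it is for noiseless juntas. Our second result rules out both possibilities, assuming that $k$-sparse noisy parities on $m\ge k^2$ bits take time $m^{\Omega(k)}$ (Conjecture~\ref{conj:sp}).

\begin{theorem}[Optimality]\label{thm:lower}
Assume Conjecture~\ref{conj:sp}, and consider learners that must work for every $\frac14$-spread distribution on $\{\pm1\}^n$ with gap $\alpha$. The following hold even if the learner also has membership queries and can evaluate $\mu(x)$.
\begin{enumerate}
\item For $\alpha=1/7$, agnostically learning $\lfloor\log_2 n\rfloor$-juntas, or decision trees with $n$ leaves, to some accuracy $\eps=1/\poly(n)$ takes time $n^{\Omega(\log\log n)}$.
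\item No agnostic learner for $k$-juntas runs in time $\poly(n,1/\eps)\cdot F(k)\cdot\alpha^{-o(k)}$, for any function $F$. Moreover, time $n^{\Omega(k)}$ is needed for chains that mix in polynomial time.
\end{enumerate}
\end{theorem}

So, under the conjecture, the complexity of agnostically learning decision trees from a constant spectral gap is $n^{\Theta(\log\log n)}$. We do not know whether the $\log\log n$ is needed for noiseless DNFs, at constant accuracy, or under a log-Sobolev inequality.

\section{Technical Overview}

\noindent\textbf{Notation.} Norms and inner products are those of $L^2(\mu)$. Let $P_if=\E[f\mid X_{-i}]$ and $Q_i=I-P_i$. Both are orthogonal projections. The Glauber transition operator, its Laplacian and its Dirichlet form are
\[
P=\frac1n\sum_iP_i,\qquad L=\sum_iQ_i=n(I-P),\qquad \cE(f)=\ip{f}{Lf}=\sum_i\|Q_if\|^2 .
\]
A \emph{literal} $\ell=(i,a)$ is identified with the function $\one[x_i=a]$. A \emph{term} $S$ is a set of literals on distinct sites, and $h_S=\prod_{\ell\in S}\ell$.

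\subsection{What can replace Parseval's identity?}

Standard boosting arguments reduce Theorem~\ref{thm:main} to a search problem. We observe a bounded function $u$ along the trajectory, some term $h_S$ with $|S|\le k$ correlates with it, and we must find a term with comparable correlation.

Our starting point is the covariance representation of Helffer and Sj\"ostrand \cite{HS94}. Write $u-\E u=\sum_iQ_iL^{-1}u$, where $L^{-1}$ is the pseudo-inverse, and pair this with $h_S$. However complicated $\mu$ is, $Q_ih_S=0$ unless $S$ mentions site $i$. So only $k$ of the $n$ summands remain:
\begin{equation}\label{eq:overview}
\ip{h_S}{u}=\E[h_S]\,\E[u]+\sum_{\ell\in S}\ip{h_{S\setminus\ell}}{A_\ell u},
\qquad\text{where } A_\ell u=\ell\cdot Q_iL^{-1}u\ \text{ for }\ell=(i,a).
\end{equation}
This peels one literal off $S$ and moves it onto $u$. The new functions $A_\ell u$ do not depend on $S$, and the spectral gap bounds their total mass with no factor of $n$:
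\[
\sum_\ell\|A_\ell u\|^2=\ip{u}{L^{-1}u}\le\|u\|^2/\alpha .
\]
We multiply by the peeled literal rather than condition on it. The measure therefore stays the same, and we can use the same gap again. After $k$ rounds we have a tree of functions, indexed by sequences of literals, in which each level has total mass at most $\alpha^{-k}$. A correlated term forces one of at most $e\cdot k!$ paths in this tree to be heavy. These two facts are what a Goldreich--Levin search needs.

\subsection{Weighing a node without restarting the chain}

A node of the tree is a function $A_{\ell_d}\cdots A_{\ell_1}u$. We cannot evaluate it, since it involves $d$ inverses of an unknown operator. However, $L^{-1}$ is a sum over future times, and $P_i$ is realized at the steps where site $i$ is updated. This gives an unbiased estimate of the node's value at $X_0$ from the future of the trajectory. By reversibility, the past gives a second estimate, and the product of the two measures the squared norm.

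A given step updates site $i$ with probability only $1/n$, so one might expect the variance to be $n^{\Omega(k)}$. But each such indicator, except the last, is summed over time by the next application of $L^{-1}$. The estimator is then controlled by how often each of $k$ sites is updated in a window, and this count does not grow with $n$.

\subsection{Why the factorial is unavoidable}

A spectral gap forces exponential tails but not Gaussian ones. So $m$ bits can have a constant gap while their magnetization reaches $k$ standard deviations with probability $e^{-O(k)}$. For $m\approx k^2$ this is a constant bias in every bit. All $\binom mk=k^{\Omega(k)}$ parities of size $k$ then have mean $2^{-O(k)}$.

We store one noisy parity sample at each address $z$ of a large table. The state consists of an address and $m$ such bits, which are biased toward the sample stored there. The bits are often completely uninformative, and at those times the address moves freely. The whole chain keeps a constant gap, and everything that the learner sees can be simulated from independent samples.

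\section{Further Related Work}

\noindent\textbf{Learning beyond product distributions.}
Heidari and Khardon \cite{HK25} run the Kushilevitz--Mansour algorithm in an orthonormal basis built from a Bayesian network. They show that conjunctions have small spectral norm in this basis for difference-bounded trees, and that the norm can be exponential otherwise. Our results also apply with membership queries, since a learner who can simulate the chain can label its own trajectory. Kanade and Mossel \cite{KM15} give an agnostic learner from independent examples under strong assumptions on the eigenvalues of the chain. On the cube it generalizes low-degree regression, and so takes time at least $n^{\Omega(k)}$. Chandrasekaran and Klivans \cite{CK25} learn noiseless juntas from independent examples when the external field of a Markov random field is randomly perturbed.

\medskip\noindent\textbf{Learning from dynamics.}
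Bresler, Gamarnik and Shah \cite{BGS14} learn a graphical model from its Glauber trajectory. Gaitonde, Moitra and Mossel \cite{GMM24} show that trajectories bypass the noisy parity barrier for learning higher-order fields. These works recover the distribution, which is assumed to be structured. We learn a labeling and never estimate the distribution.

\medskip\noindent\textbf{Techniques.}
Iterating a Poincar\'e inequality is a known way to control polynomials \cite{BGS19,LL22}. What we add is an iteration that forms a search tree whose weights can be read off one trajectory. The pruning follows \cite{GL89,KM93,BMOS05}. The boosting step is Feldman's \cite{Fel10} (see also \cite{KK09}), and the argument for DNFs is from \cite{KST09,Fel12}. We include short proofs of both. Making queries useless by attaching random data to addresses is in the spirit of \cite{AK95,Fel09}. Our proof that the hard distribution has a gap is a mixture decomposition of the kind used in \cite{MR02,GLR18,EKZ22}.

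\section{Useful Definitions}

Throughout, $\mu$ is a distribution on $[q]^n$ with gap $\alpha$, and $k\ge2$. Since $P$ is an average of projections, its eigenvalues on mean-zero functions lie in $[0,1-\alpha/n]$.

\begin{definition}[Labeled trajectory]
Let $X_0\sim\mu$. At step $t\ge1$, a uniform site $i_t$ is chosen, and $X_t$ is obtained from $X_{t-1}$ by resampling that site from its conditional law under $\mu$. Given all sites and states, the labels $y_t\in\{\pm1\}$ are independent with means $g(X_t)$, where $g:[q]^n\to[-1,1]$ is arbitrary. The learner observes all $i_t$, $X_t$ and $y_t$.
\end{definition}

A fixed adversarial labeling is the case where $g$ is $\pm1$-valued. The error of a classifier $f:[q]^n\to\{\pm1\}$ is $\err(f)=\Pr[f(X_0)\ne y_0]=(1-\ip fg)/2$. An agnostic learner for a class must output a classifier whose error is within $\eps$ of the best in the class. A PAC learner must do so when $g$ belongs to the class.

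A decision tree queries one site at each internal node and branches on its value. A DNF takes the value $+1$ exactly when one of its terms is satisfied. The \emph{width} of a term $S$ is $|S|$. A \emph{word} $w$ is an ordering of a term, and we write $h_w$ for the corresponding product of literals. We set $\sgn(0)=1$.

A \emph{window} is a stretch of the labeled trajectory of a fixed length. The next lemma is the usual blocking argument \cite{Yu94}, and is proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:blocks}
Take $M$ windows from one trajectory, with $D\ge1$ steps between the end of each window and the start of the next. Their joint law is within total variation distance $Mq^{n/2}e^{-\alpha D/n}$ of that of $M$ independent windows.
\end{lemma}

With $D=O\big(\frac n\alpha(n\log q+\log(M/\delta))\big)$ this distance is at most $\delta$, and the overhead is within all of our time bounds. From now on we assume access to independent windows. In particular we have independent labeled examples.

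\medskip\noindent\textbf{Variants of the model.}
The chain may start at any $x$ in the support of $\mu$, if we discard the first $\frac n\alpha\ln\frac1{\delta\mu(x)}$ steps. In \cite{KM15} the sites $i_t$ are hidden, but the learner can simulate an unlabeled step from any state. Our results hold there too. When the state changes, the site is visible. When it stays at $x$, the site is $i$ with probability proportional to $\mu(x_i\mid x_{-i})$. A simulated step changes site $i$ with probability $(1-\mu(x_i\mid x_{-i}))/n$, so these numbers can be estimated. Sampling the site from the estimates incurs total variation error $\eta$ per step, at cost $\poly(n/\eta)$.

\section{Finding Correlated Terms}\label{sec:sieve}

Let $\psi(x,y)\in[-1,1]$ be a function that the learner can evaluate. Put $r_t=\psi(X_t,y_t)$ and $u(x)=\E[r_0\mid X_0=x]$, so that $\|u\|\le1$. This section proves the following theorem, in which an evaluation of $\psi$ counts as one step.

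\begin{theorem}[Goldreich--Levin from a spectral gap]\label{thm:sieve}
Let $\gamma,\delta\in(0,1)$ and
\begin{equation}\label{eq:tau}
\tau=\frac{\gamma}{4(5k)^k}.
\end{equation}
In time $\poly(n,q,1/\gamma,\log(1/\delta))\cdot(k/\alpha)^{O(k)}$ one can compute a list $\cL$ of at most $(k/\alpha)^{O(k)}/\gamma^2$ terms such that the following holds with probability $1-\delta$. Every term $S$ with $|S|\le k$ and $|\ip{h_S}u|\ge\gamma$ contains a term $U\in\cL$ with $|\ip{h_U}u|\ge\tau$.
\end{theorem}

We fix a time horizon and a threshold,
\begin{equation}\label{eq:params}
H=\left\lceil\frac n\alpha\ln\frac{4e\,k!}{\alpha^{k/2}\,\tau}\right\rceil\ge n,
\qquad
\beta=\alpha^k\left(\frac{2\tau}{k!}\right)^2 .
\end{equation}

\subsection{Peeling off literals}

We truncate the inverse Laplacian in \eqref{eq:overview} at the horizon. For a literal $\ell=(i,a)$, define
\[
G=\frac1n\sum_{j=0}^{H-1}P^j,\qquad A_\ell v=\ell\cdot Q_iGv .
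\]

\begin{lemma}\label{lem:peel}
For every function $v$ and every term $S$,
\begin{gather}
\sum_\ell\|A_\ell v\|^2\le\|v\|^2/\alpha,\label{eq:mass}\\
\Big|\ip{h_S}v-\E[h_S]\,\E[v]-\sum_{\ell\in S}\ip{h_{S\setminus\ell}}{A_\ell v}\Big|\le e^{-\alpha H/n}\|v\|.\label{eq:peel}
\end{gather}
\end{lemma}
\begin{proof}
Exactly one literal at each site is satisfied, so the left side of \eqref{eq:mass} equals $\sum_i\|Q_iGv\|^2=\ip v{GLGv}$. The operator $GLG$ kills constants. On a mean-zero eigenfunction of $P$ with eigenvalue $\lambda$, it acts as multiplication by
\[
\frac{(1-\lambda^H)^2}{n(1-\lambda)}\le\frac1\alpha .
\]
This proves \eqref{eq:mass}.

For \eqref{eq:peel}, the identity $LG=I-P^H$ gives
\[
\ip{h_S}v=\ip{h_S}{P^Hv}+\sum_i\ip{h_S}{Q_iGv}.
\]
If $S$ does not mention site $i$, the $i$th summand equals $\ip{Q_ih_S}{Gv}=0$. If $\ell=(i,a)\in S$, then $h_S=\ell\cdot h_{S\setminus\ell}$, so the summand equals $\ip{h_{S\setminus\ell}}{A_\ell v}$. Finally, $\|h_S\|\le1$ and $\|P^Hv-\E v\|\le e^{-\alpha H/n}\|v\|$.
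\end{proof}

Attach a function to each word by setting $u_\emptyset=u$ and $u_{w\ell}=A_\ell u_w$. By \eqref{eq:mass},
\begin{equation}\label{eq:levels}
\|u_{w\ell}\|^2\le\|u_w\|^2/\alpha,\qquad\sum_{|w|=d}\|u_w\|^2\le\alpha^{-d}.
\end{equation}
For a term $U$, let $\kappa(U)=\sum_w\E[u_w]$, where $w$ ranges over the orderings of $U$. These numbers play the role of Fourier coefficients.

\begin{lemma}\label{lem:expand}
Every term $S$ with $|S|\le k$ satisfies
\[
\Big|\ip{h_S}u-\sum_{U\subseteq S}\E[h_{S\setminus U}]\,\kappa(U)\Big|\le\frac\tau4 .
\]
\end{lemma}
\begin{proof}
For each word $w$ made of literals of $S$, including the empty word, apply \eqref{eq:peel} to the term $S\setminus w$ and the function $u_w$. Add up the expressions inside the absolute values. For nonempty $w$, the quantity $\ip{h_{S\setminus w}}{u_w}$ appears once with each sign and cancels. What remains is the expression in the lemma. There are at most $\sum_{d\le k}k!/(k-d)!\le e\,k!$ such words, and each has $\|u_w\|\le\alpha^{-k/2}$. So the total error is at most $e\,k!\,\alpha^{-k/2}e^{-\alpha H/n}\le\tau/4$.
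\end{proof}

\begin{proposition}[A correlated term leaves a heavy path]\label{prop:path}
Suppose that $|S|\le k$ and $|\ip{h_S}u|\ge\gamma$. Then there are a term $U\subseteq S$ with $|\ip{h_U}u|\ge\tau$ and an ordering of $U$ all of whose prefixes $w$ satisfy $\|u_w\|^2\ge\beta$.
\end{proposition}
\begin{proof}
Choose $U\subseteq S$ to maximize $|\kappa(U)|(4k)^{-|U|}$, and call the maximum $K$. By Lemma~\ref{lem:expand},
\[
\frac\gamma2\le\sum_{V\subseteq S}|\kappa(V)|\le K(1+4k)^k\le K(5k)^k .
\]
Hence $|\kappa(U)|\ge K\ge2\tau$. Maximality also gives
\[
\sum_{V\subsetneq U}|\kappa(V)|\le|\kappa(U)|\left(\Big(1+\frac1{4k}\Big)^k-1\right)\le0.3\,|\kappa(U)|.
\]
Applying Lemma~\ref{lem:expand} to $U$, we get $|\ip{h_U}u|\ge0.7\,|\kappa(U)|-\tau/4\ge\tau$.

Since $\kappa(U)$ is a sum over at most $k!$ orderings, one of them, $w^*$, has $\|u_{w^*}\|\ge|\E u_{w^*}|\ge2\tau/k!$. By the first inequality in \eqref{eq:levels}, each prefix $w$ of $w^*$ has $\|u_w\|^2\ge\alpha^k\|u_{w^*}\|^2\ge\beta$.
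\end{proof}

\subsection{Reading the weights off the trajectory}

Index a window by the times $-kH,\dots,kH$. For words of length at most $k$, define $Z_\emptyset(t)=r_t$ and, for $\ell=(i,a)$,
\begin{equation}\label{eq:Z}
Z_{w\ell}(t)=\ell(X_t)\left(\frac1n\sum_{j=0}^{H-1}Z_w(t+j)-\one[i_{t+1}=i]\sum_{j=1}^{H}Z_w(t+j)\right).
\end{equation}
The variable $Z_w(t)$ uses only the data between times $t$ and $t+|w|H$. Let $Z_w^+=Z_w(0)$. Let $Z_w^-$ be the same quantity computed from the time-reversed window, in which each step keeps its site. Define the \emph{weight} of $w$ by
\[
\wt(w)=\E[Z_w^+Z_w^-].
\]

\begin{lemma}\label{lem:weight}
Every word of length at most $k$ satisfies $\wt(w)\ge\|u_w\|^2$. For every $d\le k$,
\[
\sum_{|w|=d}\wt(w)\le2\alpha^{-k}.
\]
\end{lemma}
\begin{proof}
Let $\cF_t$ be generated by the states and sites up to time $t$. We claim that $\E[Z_w(t)\mid\cF_t]=u_w(X_t)$. This is clear for the empty word. If it holds for $w$, then the Markov property gives
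\begin{align*}
\E[Z_w(t+j)\mid\cF_t]&=(P^ju_w)(X_t)&&(j\ge0),\\
\E\big[\one[i_{t+1}=i]\,Z_w(t+j)\mid\cF_t\big]&=\tfrac1n(P_iP^{j-1}u_w)(X_t)&&(j\ge1).
\end{align*}
So the conditional mean of \eqref{eq:Z} is $\ell\cdot(Gu_w-P_iGu_w)=u_{w\ell}$, evaluated at $X_t$. This proves the claim.

Both $Z_w^+$ and $Z_w^-$ use the value $r_0$, so we must account for its noise. It enters $Z_w^+$ only through the summands with $j=0$, and its coefficient is $n^{-|w|}h_w(X_0)$. Given $X_0$, the rest of the window is independent of $r_0$. Therefore
\[
\E[Z_w^+\mid X_0,r_0]=u_w(X_0)+n^{-|w|}h_w(X_0)\,(r_0-u(X_0)).
\]
Given $(X_0,r_0)$, the two halves of the window are independent. They also have the same conditional law after time reversal, because each $P_i$ is reversible with respect to $\mu$. Hence $\wt(w)$ is the second moment of the last display. The cross term vanishes, so
\[
\wt(w)=\|u_w\|^2+n^{-2|w|}\,\E\big[h_w(X_0)(r_0-u(X_0))^2\big].
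\]
The second summand is nonnegative. A point satisfies at most $n^d$ words of length $d$, and $\E(r_0-u(X_0))^2\le1$. So the second summands add up to at most $1$ over the words of length $d$. Now use \eqref{eq:levels}.
\end{proof}

\begin{lemma}\label{lem:variance}
Every word of length at most $k$ satisfies $\E[(Z_w^+Z_w^-)^2]\le n^4(k/\alpha)^{O(k)}/\gamma$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and reversibility, it suffices to bound $\E|Z_w^+|^4$. Let $R=(kH+1)/n\ge k$, and let $N_i$ be the number of steps among $1,\dots,kH$ that update site $i$. Define
\[
M_w=\frac1n\sum_{t=0}^{(k-|w|)H}|Z_w(t)| .
\]
Then $M_\emptyset\le R$. For $0\le t\le(k-|w|-1)H$, both sums in \eqref{eq:Z} stay within the range of this sum, so
\[
|Z_{w\ell}(t)|\le\big(1+n\one[i_{t+1}=i]\big)M_w .
\]
Summing over $t$ and dividing by $n$ gives $M_{w\ell}\le(R+N_i)M_w$. It follows that
\[
|Z_w^+|\le nM_w\le nR\prod_{(i,a)\in w}(R+N_i).
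\]

Each $N_i$ is binomial with mean at most $R$. Such a variable satisfies $\E N_i^p\le R\,\E(N_i+1)^{p-1}$ for every integer $p\ge1$. By induction and Minkowski's inequality, $(\E N_i^p)^{1/p}\le R+p$. H\"older's inequality, with $p=4k$, now gives
\[
\E|Z_w^+|^4\le(nR)^4(2R+4k)^{4k}\le n^4(6R)^{4k+4}.
\]
By \eqref{eq:tau} and \eqref{eq:params}, $R\le(k/\alpha)^{O(1)}\ln(e/\gamma)$. The lemma follows because $(\ln(e/\gamma))^j\le j!\,e/\gamma$ for every $j$.
\end{proof}

\subsection{The search}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
Keep the empty word. For $d=1,\dots,k$, consider every word obtained by appending one literal to a kept word of length $d-1$. Estimate its weight to within $\beta/4$, by a median of means of $Z_w^+Z_w^-$ over fresh windows. Keep the word if the estimate is at least $3\beta/4$. Stop early if some level would keep more than $4\alpha^{-k}/\beta$ words. Output the terms underlying all kept words.

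Suppose that all estimates are accurate. Every kept nonempty word then has weight at least $\beta/2$, so by Lemma~\ref{lem:weight} we never stop early. By the same lemma, a word is kept whenever all of its prefixes $w$ have $\|u_w\|^2\ge\beta$. Proposition~\ref{prop:path} gives the required property of $\cL$.

Since $1/\beta=(k/\alpha)^{O(k)}/\gamma^2$, the list has the stated size. We make at most $nq$ estimates per kept word. By Lemma~\ref{lem:variance}, an estimate with failure probability $\delta'$ needs $n^4(k/\alpha)^{O(k)}\gamma^{-5}\log(1/\delta')$ windows. Each window is processed in time $\poly(k,H)$. A union bound over the estimates completes the proof.
\end{proof}

\section{Applications to Concrete Hypothesis Classes}

The trajectory fixes the marginal distribution, so we cannot boost by reweighting examples. We change the labels instead, following \cite{Fel10,KK09}. One run gives a classifier that works for all of our classes.

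\begin{theorem}\label{thm:general}
Let $\gamma,\delta\in(0,1)$. In time $\poly(n,q,1/\gamma,\log(1/\delta))\cdot(k/\alpha)^{O(k)}$ one can compute a circuit $\hat f$ such that the following hold with probability $1-\delta$.
\begin{enumerate}
\item[(a)] For every $f:[q]^n\to\{\pm1\}$ and every $\phi=\sum_{|S|\le k}c_Sh_S$,
\[
\err(\hat f)\le\err(f)+\E|f-\phi|+\gamma\Big(1+\sum_S|c_S|\Big).
\]
\item[(b)] If $g$ is a DNF with terms $S_1,\dots,S_s$, then
\[
\err(\hat f)\le(4s+2)\gamma+4\sum_{j:|S_j|>k}\E[h_{S_j}].
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tau$ be as in \eqref{eq:tau}. We maintain a function $p:[q]^n\to[-1,1]$, initially zero. In each round, apply Theorem~\ref{thm:sieve} with $\psi(x,y)=(y-p(x))/2$, so that $u=(g-p)/2$. Then estimate $\ip uv$ to within $\tau/4$ for every
\[
v\in\{\pm h_U:U\in\cL\}\cup\{\pm\sgn p\}.
\]
If some estimate is at least $3\tau/4$, replace $p$ by $p+\tau v$, clipped to $[-1,1]$. Otherwise stop and output $\hat f=\sgn p$.

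Suppose that all subroutines succeed. At an update, $\ip{g-p}v\ge\tau$ and $\|v\|\le1$. Clipping cannot increase the distance to $g$, so $\|g-p\|^2$ drops by at least $2\tau^2-\tau^2=\tau^2$. It starts at no more than $1$, so there are at most $\tau^{-2}$ updates. This bounds the running time and the size of the circuit for $p$, and allows a union bound over the rounds.

When we stop, every candidate $v$ has $|\ip uv|<\tau\le\gamma$. By Theorem~\ref{thm:sieve},
\begin{equation}\label{eq:accurate}
|\ip{g-p}{h_S}|\le2\gamma\quad\text{whenever }|S|\le k,
\qquad|\ip{g-p}{\hat f}|\le2\gamma .
\end{equation}

For (a), note that $\ip pf\le\E|p|=\ip p{\hat f}\le\ip g{\hat f}+2\gamma$. Therefore
\[
\ip gf=\ip pf+\ip{g-p}\phi+\ip{g-p}{f-\phi}
\le\ip g{\hat f}+2\gamma+2\gamma\sum_S|c_S|+2\,\E|f-\phi| .
\]
Dividing by two gives the claim.

For (b), the function $g-p$ is nonnegative where $g=1$ and nonpositive where $g=-1$. Moreover, $\sum_jh_{S_j}$ is at least $1$ where $g=1$ and vanishes elsewhere. Hence
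\[
\E|g-p|=2\,\E\big[(g-p)\one[g=1]\big]-\E[g-p]\le2\sum_j\ip{g-p}{h_{S_j}}+2\gamma,
\]
where we used \eqref{eq:accurate} for the empty term. The $j$th summand is at most $2\gamma$ if $|S_j|\le k$, and it is always at most $2\,\E[h_{S_j}]$. Finally, $|g-p|\ge1$ wherever $\hat f\ne g$, so $\err(\hat f)\le\E|g-p|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $k$-junta is a signed sum of at most $q^k$ terms of width at most $k$. So item~1 follows from part (a) with $\gamma=\eps/(2q^k)$.

A tree with $s$ leaves is a signed sum of at most $s$ terms, one for each reachable leaf. So item~2 follows from (a) and (b) with $\gamma=\eps/(12s)$.

For item~3, use the same $\gamma$. The terms of width greater than $k$ have total probability at most $s(1-b)^k\le\eps/8$. For a DNF, apply (b). For a tree, apply (a) with $\phi$ obtained by dropping those terms.
\end{proof}

The list in Theorem~\ref{thm:sieve} contains a subterm of \emph{every} correlated term. This also gives a proper learner.

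\begin{theorem}[Proper learning of juntas]\label{thm:proper}
In time $\poly(n)\cdot(qk/\alpha)^{O(k^2)}\eps^{-O(k)}$ one can find, with probability $0.99$, a $k$-junta whose error is within $\eps$ of that of the best $k$-junta.
\end{theorem}
\begin{proof}
Let $\gamma=\eps/(4q^k)$, and let $\tau$ be as in \eqref{eq:tau}. We explore a tree whose nodes are sets $T$ of at most $k$ sites, starting from $T=\emptyset$.

At node $T$, draw enough examples to estimate $\Pr[X_T=a]$ and $\E[y\one[X_T=a]]$ to within $\tau/(2q^k)$ for every assignment $a$. Let $p_T(x)$ be the empirical mean label among examples that agree with $x$ on $T$, or zero if there are none. Then
\begin{equation}\label{eq:cells}
|\ip{g-p_T}v|\le\tau\quad\text{for every function $v$ of $x_T$ with }|v|\le1 .
\end{equation}
Apply Theorem~\ref{thm:sieve} to $u=(g-p_T)/2$. If $|T|<k$, give $T$ a child $T\cup\{i\}$ for each site $i\notin T$ that occurs in the list. The tree has $(qk/\alpha)^{O(k^2)}\eps^{-O(k)}$ nodes. At the end, estimate the error of each junta $\sgn p_T$ to within $\eps/4$ and output the best. By a union bound, we may assume that all estimates and lists are correct.

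Let $f$ be an optimal junta, depending on the sites $T^*$. Suppose that a node $T\subseteq T^*$ has $\err(\sgn p_T)>\err(f)+\eps/2$. By \eqref{eq:cells},
\[
\ip{g-p_T}f\ge\ip gf-\E|p_T|\ge\ip gf-\ip g{\sgn p_T}-\tau\ge\eps/2 .
\]
So some term on $T^*$ has correlation at least $\gamma$ with $u$ in absolute value. The list contains a subterm $U$ of it with $|\ip{h_U}u|\ge\tau$. By \eqref{eq:cells}, terms on $T$ have correlation at most $\tau/2$, so $U$ mentions a site of $T^*\setminus T$. Thus $T$ has a child inside $T^*$. This can happen at most $k$ times in a row, so some node has error at most $\err(f)+\eps/2$.
\end{proof}

\section{Optimality of the Running Time}

In the \emph{sparse parity problem} $\mathrm{SP}(m,k)$, an algorithm draws independent samples $(\pi,Y)$, where $\pi$ is uniform in $\{\pm1\}^m$. In the \emph{planted} case, $Y=\xi\prod_{i\in I}\pi_i$ for an unknown set $I$ of size $k$ and an independent sign $\xi$ with mean $1/2$. In the \emph{null} case, $Y$ is an independent uniform sign. The algorithm must identify the case with probability at least $2/3$.

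\begin{conjecture}[Hardness of sparse parities]\label{conj:sp}
There is a constant $c>0$ such that every algorithm for $\mathrm{SP}(m,k)$ takes time at least $m^{ck}$, for all sufficiently large $m$ and all $2\le k\le\sqrt m$.
\end{conjecture}

This assumption is most often used with constant or logarithmic $k$, which is all that item~2 of Theorem~\ref{thm:lower} needs. Item~1 uses it with $k=\sqrt m/4$. The algorithms that we know of take time $m^{\Omega(k)}$ throughout this range \cite{BKW03,GRV11,Val15}.

\subsection{The hard distributions}

Fix integers $k\ge2$ and $\Lambda\ge1$. Let
\[
m=16k^2\Lambda^2,\qquad J=2k\Lambda=\frac{\sqrt m}2,\qquad\sigma=\frac\Lambda{\Lambda+1}.
\]
For $j=0,\dots,J$, let $\theta_j=j/\sqrt m\in[0,\frac12]$, and let $\rho_j$ be probabilities proportional to $\sigma^{2j}$.

For $n\ge2m$, split a point of $\{\pm1\}^n$ into an \emph{address} $z\in\{\pm1\}^{n-m}$ and \emph{data} $x\in\{\pm1\}^m$. A \emph{table} assigns a vector $\pi(z)\in\{\pm1\}^m$ to each address. Let $\nu_{z,j}$ be the product distribution on the data with mean vector $\theta_j\pi(z)$, and define
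\[
\mu_\pi(z,x)=2^{-(n-m)}\sum_{j=0}^J\rho_j\,\nu_{z,j}(x).
\]
In words, $z$ is uniform, $j$ is drawn from $\rho$, and $x$ is a noisy copy of $\pi(z)$ with correlation $\theta_j$.

\begin{proposition}\label{prop:hard}
For every table $\pi$, the distribution $\mu_\pi$ is $\frac14$-spread and has gap $1/(7\Lambda^2)$. For every set $I$ of $k$ data sites,
\[
\E\Big[\prod_{i\in I}x_i\Bigm|z\Big]=\omega\prod_{i\in I}\pi_i(z),
\qquad\text{where }\ \omega=\sum_j\rho_j\theta_j^k\ge\tfrac12\cdot30^{-k}.
\]
\end{proposition}
\begin{proof}
The address is uniform. Given $(z,j)$, the data bits are independent and take each value with probability at most $3/4$. This proves that $\mu_\pi$ is $\frac14$-spread, and gives the formula for the conditional mean.

To bound $\omega$, put $\eta=\sigma^J=(1+1/\Lambda)^{-2k\Lambda}\ge e^{-2k}$. Then
\[
\sum_{j\ge J/2}\rho_j=\frac{\eta-\sigma^{2J+2}}{1-\sigma^{2J+2}}\ge\frac{\eta-\eta^2}{1-\eta^2}\ge\frac\eta2 .
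\]
These indices have $\theta_j\ge1/4$, so $\omega\ge\frac12(4e^2)^{-k}\ge\frac12\cdot30^{-k}$.

It remains to prove the gap. Fix a function $f$, and write its Dirichlet form under $\mu_\pi$ as $\cE_z+\cE_x$, separating the address sites from the data sites. Under any measure, the contribution of site $i$ to the Dirichlet form is $\min_\phi\E(f-\phi)^2$, where $\phi$ ranges over functions that ignore site $i$. So the contribution under a mixture is at least the weighted average of the contributions under its components.

Let $a_j(z)$ and $v_j(z)$ be the mean and variance of $f(z,\cdot)$ under $\nu_{z,j}$. Applying the Efron--Stein inequality to each $\nu_{z,j}$, and then the observation about mixtures, gives
\begin{equation}\label{eq:within}
\E_z\sum_j\rho_jv_j(z)\le\cE_x .
\end{equation}
The component $j=0$ is the uniform distribution on $\{\pm1\}^n$, and it has weight $\rho_0\ge1-\sigma^2\ge1/(\Lambda+1)$. By the Efron--Stein and Jensen inequalities, $\Var_z(a_0(z))$ is at most the contribution of the address sites to the Dirichlet form of $f$ under the uniform distribution. Hence
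\begin{equation}\label{eq:address}
\Var_z(a_0(z))\le(\Lambda+1)\,\cE_z .
\end{equation}

Next we compare consecutive components. For $j<J$,
\[
\chi^2(\nu_{z,j+1}\,\|\,\nu_{z,j})=\Big(1+\frac{1/m}{1-\theta_j^2}\Big)^m-1\le e^{4/3}-1<3 .
\]
By Cauchy--Schwarz, $|a_{j+1}(z)-a_j(z)|\le\sqrt{3v_j(z)}$. Telescoping, and using $\sqrt{\rho_j}=\sigma^{j-l}\sqrt{\rho_l}$, we obtain
\[
\sqrt{\rho_j}\,|a_j(z)-a_0(z)|\le\sum_{l<j}\sigma^{j-l}\sqrt{3\rho_lv_l(z)} .
\]
The right side is a convolution with a kernel of total mass at most $\sum_{d\ge1}\sigma^d=\Lambda$. By Young's inequality,
\begin{equation}\label{eq:between}
\sum_j\rho_j\big(a_j(z)-a_0(z)\big)^2\le3\Lambda^2\sum_j\rho_jv_j(z).
\end{equation}

Finally, the law of total variance together with \eqref{eq:within}, \eqref{eq:address} and \eqref{eq:between} gives
\begin{align*}
\Var_{\mu_\pi}(f)&\le\E_{z,j}[v_j(z)]+2\,\E_{z,j}\big[(a_j(z)-a_0(z))^2\big]+2\Var_z(a_0(z))\\
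&\le(1+6\Lambda^2)\,\cE_x+2(\Lambda+1)\,\cE_z\le7\Lambda^2(\cE_x+\cE_z).\qedhere
\end{align*}
\end{proof}

\subsection{The reduction}

\begin{theorem}\label{thm:reduction}
Let $k,\Lambda,m,n$ be as above, $\alpha=1/(7\Lambda^2)$ and $\eps=30^{-k}/32$. Consider a learner that has labeled trajectories, independent examples, membership queries and an oracle for $\mu(x)$. Suppose that, for every $\frac14$-spread $\mu$ on $\{\pm1\}^n$ with gap $\alpha$ and every $\pm1$-valued $g$, it runs in time $\mathsf T$ and, with probability $0.9$, outputs a circuit whose error is within $\eps$ of that of the best parity of $k$ bits. Then $\mathrm{SP}(m,k)$ can be solved in time $\mathsf T\cdot\poly(n)\cdot2^{O(k)}$.
\end{theorem}
\begin{proof}
Exhaustive search proves the claim if $\mathsf T\ge m^k$ or if $m$ is bounded by a constant. So assume that $\mathsf T<m^k$ and that $m$ is large.

Give each address $z$ its own sample $(\pi(z),Y(z))$, drawn when it is first needed. Run the learner on $\mu_\pi$ with the labeling $g(z,x)=Y(z)$. A Glauber step, an example, a membership query or an evaluation of $\mu_\pi$ involves at most two addresses and takes time $\poly(n)$. By Proposition~\ref{prop:hard}, the learner's assumptions hold for every table.

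Test the learner's circuit on $M=\lceil10/\eps^2\rceil$ fresh examples from $\mu_\pi$. Answer ``planted'' if its empirical error is at most $\frac12-\frac\eps2$.

In the planted case, Proposition~\ref{prop:hard} gives
\[
\Big\langle g,\prod_{i\in I}x_i\Big\rangle=\omega\cdot2^{-(n-m)}\sum_z\xi(z).
\]
The average of the noise signs is at least $1/4$ with probability $1-o(1)$, and then this correlation is at least $4\eps$. So some parity of $k$ bits has error at most $\frac12-2\eps$, and with probability $0.9$ the circuit has error at most $\frac12-\eps$. By Hoeffding's inequality, we answer correctly with probability at least $0.9-e^{-5}-o(1)$.

In the null case, the signs $Y(z)$ are uniform and independent of the table. The learner touches at most $2\mathsf T$ addresses. The test addresses are distinct and untouched, except with probability at most $(2\mathsf TM+M^2)2^{-m}$. This is $o(1)$, because $\mathsf T<m^k$, $M=2^{O(k)}$ and $k\le\sqrt m/4$. On that event, the test labels are independent uniform signs, independent of the circuit and of the test points. So we answer ``planted'' with probability at most $e^{-5}+o(1)$.
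\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A parity of $k$ bits is a $k$-junta, and also a decision tree with $2^k$ leaves. So Theorem~\ref{thm:reduction} applies to agnostic learners for either class.

For item~1, take $\Lambda=1$ and $k=\lfloor\log_2n\rfloor$. Then $m=16k^2\le n/2$ for large $n$, and $\eps=1/\poly(n)$. Conjecture~\ref{conj:sp} gives $\mathsf T\cdot\poly(n)\ge k^{2ck}$, so $\mathsf T\ge n^{\Omega(\log\log n)}$.

For item~2, fix a large constant $k$, take $n=2m$, and let $\Lambda\to\infty$. Then $\eps$ is a constant and $1/\alpha=\Theta_k(n)$. The conjecture gives $\mathsf T=\Omega_k(n^{ck-C})$ for an absolute constant $C$. For large $k$ this exceeds the running time in the statement. Every state has probability at least $4^{-n}$, so these chains mix in $O(n^2/\alpha)=O(n^3)$ steps.
\end{proof}

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
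Fix $x$ in the support of $\mu$. By reversibility, the density of $P^D(x,\cdot)$ with respect to $\mu$ is $P^D(\one_x/\mu(x))$. Hence
\[
\|P^D(x,\cdot)-\mu\|_{\mathrm{TV}}\le\big\|P^D(\one_x/\mu(x))-1\big\|\le\frac{e^{-\alpha D/n}}{\sqrt{\mu(x)}} .
\]
Since $\sum_x\sqrt{\mu(x)}\le q^{n/2}$, the average of this distance over $x\sim\mu$ is at most $q^{n/2}e^{-\alpha D/n}$.

The last state of each window has law $\mu$. By the Markov property, the joint law of the first $j+1$ windows is therefore within $q^{n/2}e^{-\alpha D/n}$ of the law of the first $j$ windows together with an independent window. Summing over $j$ proves the lemma.
\end{proof}

\end{document}
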